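# Discrete Transport via Stable Means and Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution on the hypercube is transport-stable if its exponential tilts depend on the tilt parameter in a Lipschitz way, in Wasserstein distance. This property, introduced by Anari, Huang, Liu, Vuong, Xu, and Yu, implies that the means of the tilts are Lipschitz and that Lipschitz functions concentrate. We ask whether it can be recovered from these two consequences.

We show that it can. If the means have Lipschitz constant $D$ and the concentration constant is $\sigma$, then the transport constant is $O(D\sigma\log n)$. Stable means alone therefore control transport up to a factor $\widetilde O(\sqrt n)$, and the exponent $1/2$ is optimal: we construct distributions with $D\le n^{\epsilon}$ and transport constant at least $n^{1/2-\epsilon}$. The loss comes from rare events. The two conditionings of a coordinate can always be coupled to differ in $O(D^2)$ places with probability $0.99$, and the exponent $2$ is optimal as well.

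As an application, determinantal point processes of size $k$ under $r$ partition constraints have transport constant $O((r\log k)^{3/2})$. The previous bound was $O(2^r)$.

# 1 Introduction

There are two common ways to say that a high-dimensional distribution responds mildly to a perturbation. One can couple it to the perturbed distribution so that few coordinates change, or one can show only that its mean moves little. The second statement concerns $n$ linear functions and can often be read off from the zeros of a generating polynomial [Ali+21]. The first concerns all Lipschitz functions, and its proofs usually rely on the structure of a particular model.

For a distribution $\mu$ on $\{0,1\}^n$ and $w\in\mathbb R^n$, the tilt $\tau_w\mu$ is given by $\tau_w\mu(x)\propto e^{\langle w,x\rangle}\mu(x)$. Let $\mathcal W_1$ be the Wasserstein distance for the Hamming metric. Define $W=W(\mu)$ and $D=D(\mu)$ to be the least constants such that, for all $w,w'$,

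$$\mathcal W_1(\tau_w\mu,\tau_{w'}\mu)\le W\|w-w'\|_1,\qquad \|\mathrm{mean}(\tau_w\mu)-\mathrm{mean}(\tau_{w'}\mu)\|_1\le D\|w-w'\|_1 .$$

Anari, Huang, Liu, Vuong, Xu, and Yu [Ana+23] introduced the first condition, called *transport stability*, to control errors in a parallel sampler. They work on $\{\pm1\}^n$, which only changes constant factors. They observe that $D\le W$, and they connect transport stability to concentration inequalities. We study the opposite direction:

> Do stable means yield stable transport?

The answer depends on concentration. Write $M(\nu)=\sum_j\mathrm{Var}_\nu(x_j)$, and call a function *Lipschitz* if it is $1$-Lipschitz in the Hamming metric. Let $\sigma=\sigma(\mu)$ be the least number $\ge1$ such that

$$\mathrm{Var}_\nu(f)\le\sigma^2M(\nu)\qquad\text{for every tilt }\nu\text{ of }\mu\text{ and every Lipschitz }f.$$

Product distributions have $\sigma=1$ by the Efron–Stein inequality. Throughout, $n\ge 2$ and $\mu$ is not a point mass. For a nonconstant coordinate $i$, we write $\nu_{i,0}$ and $\nu_{i,1}$ for the two conditionings of $\nu$ on $x_i$.

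**Theorem 1.** *Every distribution on $\{0,1\}^n$ satisfies*

$$\max\{D,\sigma/4\}\le W\le O(D\sigma\log n).$$

*More precisely, for every tilt $\nu$, nonconstant coordinate $i$, and $t\ge2$, there is a coupling $(X,Y)$ of $\nu_{i,0}$ and $\nu_{i,1}$ with*

$$\mathbb E\min\{\|X-Y\|_1,t\}=O(D\sigma\log t).$$

Theorem 1 lets us bound transport without constructing a coupling. Consider a determinantal point process (DPP), or any strongly Rayleigh distribution, conditioned to pick a prescribed number of elements from each of $r$ parts. The coupling in [Ana+23] handles one part at a time. Disagreements can double at each step, which gives $W=O(2^r)$. Both $D$ and $\sigma$ can be estimated without this doubling.

**Corollary 2.** *A strongly Rayleigh distribution under $r$ partition constraints, with total size $k$, has $W=O((r\log(k+2))^{3/2})$.*

This improves on $O(2^r)$ once $r$ exceeds a constant multiple of $\log\log k$. There are partition-constrained DPPs with $W\ge r/2$ (Remark 12).

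Without any concentration assumption, we still get a dimension-free coupling if a small failure probability is allowed.

**Theorem 3.** *For every tilt $\nu$, nonconstant coordinate $i$, and $\delta\in(0,1)$, there is a coupling $(X,Y)$ of $\nu_{i,0}$ and $\nu_{i,1}$ with*

$$\mathbb P\big[\|X-Y\|_1>384D^2/\delta^2\big]\le\delta .$$

Sector-stable distributions have $D=O(1)$ [Ali+21]. Theorem 3 therefore gives $O(1)$ disagreements with probability $0.99$ for all of them, including nonsymmetric DPPs of fixed size.

Since $\sigma\le\sqrt n$ always holds, Theorem 1 gives $W=O(D\sqrt n\log n)$ unconditionally. Our last result shows that neither the exponent of $n$ in this bound nor the exponent of $D$ in Theorem 3 can be lowered.

**Theorem 4.** *For every $\epsilon>0$, each of the following exists for infinitely many $n$.*

1. *A distribution on $\{0,1\}^n$ with $D\le n^\epsilon$ and $W\ge\sigma/4\ge n^{1/2-\epsilon}$.*
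2. *A distribution $\mu$ on $\{0,1\}^n$ with $D\le n^{1/2+\epsilon}$, and a coordinate $i$, such that every coupling of $\mu_{i,0}$ and $\mu_{i,1}$ has $\|X-Y\|_1>n^{1-\epsilon}$ with probability greater than $1/10$.*

Concentration alone does not suffice either. For even $n$, take the density $1+\frac12(2x_1-1)\,\mathrm{sign}\big(\sum_{j>1}(2x_j-1)\big)$ with respect to the uniform distribution. Every tilt is pointwise within a factor $3$ of a product distribution, so $\sigma\le3$, while $D=\Omega(\sqrt n)$.

Two finer questions remain open. We do not know whether the logarithm in Theorem 1 is necessary. Our examples also have unbounded $D$, so they do not decide whether $D=O(1)$ forces $W=O(1)$.

### 1.1 Transport via greedy pinning

The upper bounds come from revealing a sample in an order that says as little as possible about $x_i$.

**Algorithm 1:** Greedy pinning

> **input** a distribution $\nu$, a coordinate $i$, and a threshold $T>0$
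> **while** $M(\nu)>T$ **do**
> &emsp;$j\leftarrow$ the first nonconstant coordinate minimizing $|\mathrm{Cov}_\nu(x_i,x_j)|/\mathrm{Var}_\nu(x_j)$
> &emsp;sample $x_j$ from $\nu$, and replace $\nu$ by its conditioning on that value
> **return** $\nu^*\leftarrow\nu$

In the next two lemmas, $\nu$ is a tilt of $\mu$, possibly with some coordinates pinned. The first says that the information revealed about $x_i$ has a bound independent of $n$.

**Lemma 5.** *The output of Algorithm 1 satisfies $\mathrm{Var}(\mathbb E_{\nu^*}[x_i])\le 2D^2/T$.*

A sequential coupling pays for each disagreement by a recursive call, and these costs compound. We instead charge each step to the drop in the variance of the test function, so the costs add.

**Lemma 6.** *Let $\gamma,B>0$, and suppose that $\mathrm{Var}_{\nu'}(f)\le\gamma^2(M(\nu')+B)$ for every pinning $\nu'$ of $\nu$. Then*

$$|\mathrm{Cov}_\nu(f,x_i)|\le 2D\gamma\log\big(2+2M(\nu)/B\big)+\gamma\sqrt B .$$

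For Theorem 4, a hidden parameter $\theta$ biases several levels of parities, with amplitudes that grow from one level to the next. A Lipschitz function can read $\theta$ from the last level, so it has variance about $n^2$. We arrange that a tilt cannot expose even one parity of a level until it has nearly determined much of the previous level. By then $\theta$ is known so precisely that the exposed parities contribute little covariance.

### 1.2 Related work

Transport stability is the version, over all tilts, of *coupling independence* [CZ23]. Anari, Chewi, and Vuong [ACV24] showed that it is not needed for the parallel sampling results of [Ana+23]. Coupling independence has meanwhile become a hypothesis for deterministic counting [Che+24], zero-freeness [SS26], and local sampling [Liu+26].

Deriving influence bounds from couplings is standard [Liu21; Bla+22]. The converses we know use additional structure. For spin systems, they start from decay of influence on spheres [Che+23] or from influence bounds on a self-avoiding-walk tree [CF24]. Sharp couplings come from negative dependence for strongly Rayleigh distributions [FM92; PP14], and from linear algebra for skew-symmetric determinantal distributions [Ana26]. The closest general result is due to Eldan and Shamir [ES22]. From a constant spectral bound on the covariances of all tilts, they obtain transport bounds of order $n^{1-c}$ and variance bounds of order $n^{2-c}$.

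Choosing the next coordinate by its covariance goes back to Feder and Mihail [FM92]. Measuring progress by total variance is familiar from pinning lemmas [RT12]. Section 4 uses an easy form of Gurvits's capacity argument [Gur08]. Section 5 uses linear checksums as in bit extraction [Cho+85], the Kirkwood–Salsburg equations [Rue69], and path coupling [BD97].

### 1.3 Organization

Section 2 collects preliminaries. Section 3 analyzes Algorithm 1 and proves Theorems 1 and 3. Section 4 proves Corollary 2, and Section 5 proves Theorem 4.

# 2 Preliminaries

### 2.1 Tilts, pinnings, and covariances

A *pinning* is a conditioning on feasible values of some coordinates, possibly none. Pinnings of tilts are limits of tilts, so the bounds below and the bound defining $\sigma$ extend to them. We write $v_j=\mathrm{Var}_\nu(x_j)$ and $M=M(\nu)$.

We have $\partial_{w_i}\mathbb E_{\tau_w\mu}f=\mathrm{Cov}_{\tau_w\mu}(f,x_i)$. Together with Kantorovich duality, this gives

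$$D=\sup_{\nu,i}\sum_j|\mathrm{Cov}_\nu(x_i,x_j)|,\qquad W=\sup_{\nu,i,f}|\mathrm{Cov}_\nu(f,x_i)|,\tag{1}$$

where $\nu$ ranges over tilts and $f$ over Lipschitz functions. Moreover,

$$\mathrm{Cov}_\nu(f,x_i)=v_i\,(\mathbb E_{\nu_{i,1}}f-\mathbb E_{\nu_{i,0}}f).$$

Tilting coordinate $i$ can make $v_i=1/4$ without changing $\nu_{i,0}$ or $\nu_{i,1}$. Hence $4W=\sup_{\nu,i}\mathcal W_1(\nu_{i,0},\nu_{i,1})$, we have $W\ge D\ge1/4$, and

$$\sum_j|\mathrm{Cov}_\nu(x_i,x_j)|\le4Dv_i,\qquad |\mathrm{Cov}_\nu(f,x_i)|\le4Wv_i.\tag{2}$$

Let $\nu'$ be the random pinning obtained by revealing a nonconstant coordinate $x_j$. Every function of one bit is affine, so the law of total covariance reads

$$\mathrm{Cov}_\nu(f,g)-\mathbb E\,\mathrm{Cov}_{\nu'}(f,g)=\frac{\mathrm{Cov}_\nu(f,x_j)\,\mathrm{Cov}_\nu(g,x_j)}{v_j}.\tag{3}$$

In particular,

$$M(\nu)-\mathbb EM(\nu')\ge v_j.\tag{4}$$

**Proposition 7.** *We have $\sigma\le\min\{4W,\sqrt n\}$.*

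*Proof.* By (2) and (3), revealing $x_j$ lowers the expected variance of a Lipschitz $f$ by at most $16W^2v_j$. Reveal all coordinates and sum (4) to get $\sigma\le4W$. For independent $X,X'\sim\nu$, we also have $\mathrm{Var}(f)=\frac12\mathbb E(f(X)-f(X'))^2\le\frac n2\mathbb E\|X-X'\|_1=nM$. □

**Proposition 8.** *Let $z_j$ be a most likely value of $x_j$ under $\nu$, and let $d(x)=\|x-z\|_1$. Then $\mathbb E_\nu d\le2M$ and $\mathrm{Var}_\nu(d)\le4DM$.*

*Proof.* The first bound follows from $\min\{p,1-p\}\le2p(1-p)$. For the second, $d$ is affine with coefficients $\pm1$, so we can sum (2) over $i$. □

### 2.2 Strongly Rayleigh distributions

A real polynomial is *real stable* if it does not vanish when all variables lie in the open upper half-plane. Identifying variables, differentiating, and substituting real values all preserve this property, unless the result is zero. A distribution is *strongly Rayleigh* if its generating polynomial is real stable. This class contains symmetric DPPs and is closed under tilts, pinnings, and conditioning on $\sum_jx_j$ [BBL09].

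For a partition $P_1,\dots,P_r$ of the coordinates, a *partition constraint* conditions on $\sum_{l\in P_j}x_l=c_j$ for every $j$.

**Proposition 9** ([PP14, Proposition 2.1]; [Ana+23, Lemma 20 and Theorem 32]). *Let $\mu$ be strongly Rayleigh and supported on sets of one size. Let $\nu$ be a partition-constrained version of $\mu$ with $r$ parts.*

1. *$\mu_{i,0}$ and $\mu_{i,1}$ can be coupled to differ in at most $2$ coordinates.*
2. *The projection of $\nu$ onto any one part is strongly Rayleigh.*
3. *$\nu_{i,0}$ and $\nu_{i,1}$ can be coupled to differ in at most $2^r$ coordinates.*

# 3 Greedy pinning

By (1) and averaging, the coordinate chosen by Algorithm 1 satisfies

$$|\mathrm{Cov}_\nu(x_i,x_j)|\le Dv_j/M.\tag{5}$$

The algorithm takes at most $n$ steps. In this section, a prime marks the value of a quantity after one step.

*Proof of Lemma 5.* The function $\psi(m)=\int_0^m\max\{u,T\}^{-2}\,du$ is concave and takes values in $[0,2/T]$. Its derivative at $M>T$ is $M^{-2}$. By (3), (4), and (5), one increment of the martingale $\mathbb E_\nu[x_i]$ has conditional variance

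$$\frac{\mathrm{Cov}_\nu(x_i,x_j)^2}{v_j}\le\frac{D^2}{M^2}(M-\mathbb EM')\le D^2\big(\psi(M)-\mathbb E\psi(M')\big).$$

These bounds telescope in expectation. □

*Proof of Lemma 6.* Run Algorithm 1 with $T=B$, and track

$$C=\mathrm{Cov}_\nu(f,x_i),\qquad\Phi=\mathrm{Var}_\nu(f)+\gamma^2(M+B).$$

At all times $\gamma^2B\le\Phi\le2\gamma^2(M+B)$. In particular, $\Phi\le4\gamma^2M$ before the algorithm stops. Put $u=\mathrm{Cov}_\nu(f,x_j)$. By (3) and (4),

$$\Phi-\mathbb E\Phi'\ge u^2/v_j+\gamma^2v_j\ge2\gamma|u|.$$

By (3), (5), and concavity of the logarithm,

$$|C-\mathbb EC'|\le\frac{D|u|}{M}\le2D\gamma\,\frac{\Phi-\mathbb E\Phi'}{\Phi}\le2D\gamma\,(\log\Phi-\mathbb E\log\Phi').$$

In expectation these bounds sum to at most $2D\gamma\log(2+2M/B)$, where $M$ is the initial value. At termination, Cauchy–Schwarz gives $|C|\le\frac12\sqrt{2\gamma^2B}\le\gamma\sqrt B$. □

*Proof of Theorem 1.* The lower bound was proved in Section 2.1. For the coupling, we may assume $\mathbb E_\nu x_i=1/2$. By Kantorovich duality for the metric $\min\{\|x-y\|_1,t\}$, it is enough to bound $|\mathrm{Cov}_\nu(f,x_i)|$ for Lipschitz $f$ with values in $[0,t]$.

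Run Algorithm 1 with $T=t^2$, and write

$$\mathrm{Cov}_\nu(f,x_i)=\mathrm{Cov}(\mathbb E_{\nu^*}f,\mathbb E_{\nu^*}x_i)+\mathbb E\,\mathrm{Cov}_{\nu^*}(f,x_i).$$

By Lemma 5, the first term has absolute value at most $(t/2)\cdot\sqrt2D/t\le D$. By Lemma 6 with $\gamma=\sigma$ and $B=1$, the second has absolute value at most $2D\sigma\log(2+2t^2)+\sigma$. The total is $O(D\sigma\log t)$. Taking $t=n$ bounds $W$. □

*Proof of Theorem 3.* Assume again that $\mathbb E_\nu x_i=1/2$, and take $T=64D^2/\delta^2$. View Algorithm 1 as a decision tree that reads a sample from $\nu$. Put $p=\mathbb E_{\nu^*}x_i$.

Under $\nu_{i,1}$ and $\nu_{i,0}$, the leaf has densities $2p$ and $2(1-p)$ relative to its law under $\nu$. By Lemma 5, these two laws have total variation distance $\mathbb E|2p-1|\le\sqrt{8D^2/T}$. Couple the leaves optimally, and then draw $X$ and $Y$ from their conditional laws given the leaves.

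Each leaf has a most likely vector $z$ as in Proposition 8. By Chebyshev's inequality, a sample from $\nu$ is farther than $3T$ from the vector of its leaf with probability at most $4D/T$. Since $\nu$ is the average of $\nu_{i,0}$ and $\nu_{i,1}$, the corresponding probabilities for $X$ and $Y$ sum to at most $8D/T$. Using $D\ge1/4$, we obtain

$$\mathbb P[\|X-Y\|_1>6T]\le\frac{\delta}{\sqrt8}+\frac{\delta^2}{8D}\le\delta.\qquad\square$$

# 4 Partition-constrained strongly Rayleigh distributions

Let $\nu$ be a strongly Rayleigh distribution $\mu$ constrained to have counts $c=(c_1,\dots,c_r)$. We may assume that $\mu$ is supported on sets of size $k=\sum_jc_j$. Every pinning of a tilt of $\nu$ has the same form, with the same $r$ and $k$.

The key point for the mean is that it can be examined two parts at a time.

**Lemma 10.** $D(\nu)\le r$.

*Proof.* Fix a tilt of $\nu$, a coordinate $i\in P_1$, and a part $P_j$. Apply Proposition 9(2) to the partition with $P_1$ and $P_j$ merged. It shows that the projection of our distribution onto $P_1\cup P_j$ is a strongly Rayleigh distribution constrained on at most two parts. Proposition 9(3) then gives $\sum_{l\in P_j}|\mathrm{Cov}(x_i,x_l)|\le4v_i\le1$. Sum over $j$ and use (1). □

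**Lemma 11.** *Let $L=r\log(k+2)$. Every Lipschitz $f$ satisfies $\mathrm{Var}_\nu(f)\le225L\,(M(\nu)+L)$.*

*Proof.* We first tilt $\mu$ so that the constraints have probability at least $e^{-L}$. Let $g(y_1,\dots,y_r)$ be the generating polynomial of the counts, which is real stable. We claim that some $y\in\mathbb R_{>0}^r$ satisfies $g(y)\le(k+1)^rg_cy^c$, where $g_c>0$ is the coefficient of $y^c$.

The coefficient of $y_r^{c_r}$ in $g$ is real stable, so we can choose $y_1,\dots,y_{r-1}$ for it by induction. With these values fixed, $g$ is real-rooted in $y_r$. Its coefficients are therefore log-concave with no internal zeros. Some $y_r>0$ makes the term of degree $c_r$ the largest of at most $k+1$ terms, which proves the claim.

Tilt $\mu$ by $\log y_j$ on part $P_j$. This leaves $\nu$ unchanged, so we may assume $\nu\le e^L\mu$ pointwise.

Take $z$ and $d$ from Proposition 8, applied to $\nu$. Reveal a sample from $\mu$ in a fixed order. The Doob martingale of $f$ has increments $\Delta_j(\xi_j-p_j)$, where $\xi_j=\mathbb 1[x_j\ne z_j]$ has conditional mean $p_j$. By Proposition 9(1), $|\Delta_j|\le2$.

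Let $|\lambda|\le1/4$ and $a=\lambda\Delta_j$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$,

$$\mathbb E\big[e^{a(\xi_j-p_j)-4\lambda^2\xi_j}\,\big|\,x_1,\dots,x_{j-1}\big]\le e^{-ap_j}(1+ap_j)\le1.$$

Thus $\tilde f=f-\mathbb E_\mu f$ satisfies $\mathbb E_\mu e^{\lambda\tilde f-4\lambda^2d}\le1$. For $\lambda>0$, apply this with both signs and use $\nu\le e^L\mu$ to get

$$\mathbb P_\nu\big[\lambda|\tilde f|>4\lambda^2d+L+u\big]\le2e^{-u}\qquad(u\ge0).$$

Taking norms in $L^2(\nu)$ gives $\|\tilde f\|_2\le4\lambda\|d\|_2+(L+2)/\lambda$. By Proposition 8 and Lemma 10,

$$\|d\|_2\le2M+2\sqrt{rM}\le3(M+L).$$

The choice $\lambda=\frac14\sqrt{L/(M+L)}$ now gives $\|\tilde f\|_2\le15\sqrt{L(M+L)}$. □

*Proof of Corollary 2.* Apply Lemma 6 with $\gamma=15\sqrt L$ and $B=L$. Since $D\le r$ and $M\le k$, equation (1) gives $W\le30r\sqrt L\log(2+2k)+15L$. □

*Remark 12.* On a cycle of length $2r$, let every even vertex independently choose one of its two edges. This is a DPP. Requiring exactly one chosen edge at each odd vertex imposes $r$ partition constraints and leaves the two perfect matchings. They are at distance $2r$, so $W\ge r/2$.

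# 5 Stable means without stable transport

### 5.1 Locks

We first build a randomized map whose outputs can only be learned in order, whatever product distribution is placed on its input. Closeness of distributions is measured in total variation.

**Definition 13.** A *staircase* on $\mathbb Z_Q^J$ is a product distribution in which, for some index $j$, the factors before $j$ are point masses and the factors after $j$ are uniform. The $j$th factor is arbitrary.

**Lemma 14.** *Let $\ell$ be a sufficiently large integer and let $Q\le2^\ell$. There is a randomized map from an odd number $m\le\ell^{O(1)}$ of bits to a word $U\in\mathbb Z_Q$ with the following property. Let $u$ be the majority of the bits. For every product input, at least one of these holds:*

1. *$(u,U)$ is $2^{-\ell}$-close to $(u,U')$, where $U'$ is uniform and independent of $u$.*
2. *$u$ takes one value with probability at least $1-2^{-\ell}$.*

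*The uniform input satisfies (1). With probability at least $1-1/\ell$, it lies in a set on which the map is deterministic.*

*Proof.* Choose a prime $p\in[\ell^7,2\ell^7]$ and set $m=p^3$. Define

$$S=\sum_{j=1}^mx_j,\qquad C=\sum_{j=1}^mx_j\,(j,j^2,\dots,j^\ell)\in\mathbb F_p^\ell.$$

If $|S-m/2|\le2p\ell^2$, output a fresh uniform word. Otherwise, output the image of $C$ under a fixed map to $\mathbb Z_Q$ whose fiber sizes differ by at most one. That map sends the uniform distribution to within $Q/p^\ell$ of uniform.

Suppose first that $\mathrm{Var}(S)\ge p^2\ell^2$. Multiplying a nontrivial character of $C$ by $e^{\mathrm i\beta S}$ gives $\prod_je^{\mathrm i\alpha_jx_j}$, where $\alpha_j=\beta+2\pi P(j)/p$ and $P$ is a nonconstant polynomial over $\mathbb F_p$ of degree at most $\ell$. At most one value of $P(j)$ puts $\alpha_j$ at distance less than $\pi/p$ from $2\pi\mathbb Z$. This excludes at most $\ell p^2$ indices.

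The remaining indices have total variance at least $p^2\ell^2/2$ and satisfy $\sin^2(\alpha_j/2)\ge p^{-2}$. Since

$$|\mathbb Ee^{\mathrm i\alpha_jx_j}|^2=1-4v_j\sin^2(\alpha_j/2),$$

the product has expectation at most $e^{-\ell^2}$ in modulus. By Fourier inversion, $(S,C)$ is within $(m+1)p^\ell e^{-\ell^2}$ of $S$ paired with an independent uniform vector. This gives (1).

If instead $\mathrm{Var}(S)<p^2\ell^2$, Bernstein's inequality gives $|S-\mathbb ES|\le p\ell^2$ except with probability $2e^{-\ell^2/3}$. When $|\mathbb ES-m/2|>p\ell^2$, this gives (2). Otherwise the output is fresh with that probability, which gives (1).

Finally, the uniform input has $\mathrm{Var}(S)=p^3/4\ge p^2\ell^2$. It triggers a fresh word with probability $O(p\ell^2/\sqrt m)\le1/\ell$. □

**Lemma 15.** *Fix $J$, and let $\ell,Q$ be as above. There is a randomized map $\Gamma:\{0,1\}^s\to\mathbb Z_Q^J$, with $s\le\ell^{O_J(1)}$, that sends every product input to within $J2^{-\ell}$ of a staircase. For the uniform input, this staircase can be taken to be uniform. The map is deterministic on a set $G$ of uniform measure at least $1-J/\ell$.*

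We call $\Gamma$ a *lock*.

*Proof.* We use induction, starting from one input bit and the empty output. Suppose that $\Gamma$, $s$, and $G$ have been built for $J-1$. Replace each of the $s$ input bits by the majority $u_j$ of a new group of bits. Apply Lemma 14 to each group with parameter $s\ell$, obtaining words $U^{(1)},\dots,U^{(s)}$. Output $\Gamma(u)$ followed by one more word. This word is $\sum_jU^{(j)}$ if $u\in G$, and is fresh and uniform otherwise.

For a product input, the pairs $(u_j,U^{(j)})$ are independent, so $u$ has a product distribution. Suppose some group satisfies alternative (1). Then, up to error $2^{-\ell}$, the last word is uniform and independent of $\Gamma(u)$. Appending such a word to a staircase gives a staircase.

Otherwise $u$ equals a fixed vector except with probability $s2^{-s\ell}\le2^{-\ell}$. If this vector is in $G$, the first $J-1$ words are constant, and any last word gives a staircase. If it is not in $G$, the last word is fresh, and the induction hypothesis applies.

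For the uniform input, $u$ is uniform and every group satisfies (1). The measure of the set where the map is randomized grows by at most $s/(s\ell)=1/\ell$. □

### 5.2 The distribution

Fix an integer $K\ge2$. Constants from now on may depend on $K$. Let $N$ be a large power of two, and let $h$ be a power of two with $\log^2N\le h<2\log^2N$. Set

$$N_k=N/h^{4k},\qquad a_k=h^{-2}N^{-(K-k)/(2K)}\quad(1\le k\le K),\qquad\ell=h^{4K+3}.$$

There are $K$ levels of *bins*, with $N_k$ bins at level $k$. A bin $c$ at level $k$ has amplitude $a_c=a_k$.

The input $x$ consists of $N$ blocks of $s$ bits. Each block is fed to an independent copy of the lock with $J=2K$ and $Q=N$. Thus $s=(\log N)^{O(1)}$ and $n=Ns$.

Let a block output $U_1,\dots,U_{2K}$. Its *address* at level $k$ is the bin $U_{2k-1}\bmod N_k$. It *flips* that bin if $U_{2k}\equiv0\pmod{2h^2}$. Define

$$y_c=(-1)^{\#\{\text{blocks that flip }c\}},\qquad H_\theta=\prod_c(1+\theta a_cy_c),\qquad\theta\in[-1,1].$$

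Changing the output of one block changes at most $2K$ signs, so it changes $H_\theta$ by a bounded factor.

Given a product distribution $\pi$, draw $x\sim\pi$, run the locks, draw $\theta$ uniformly, and reweight the joint law by $H_\theta$. We call this the *weighted model*. Let $\mu$ be its $x$-marginal when $\pi$ is uniform. Every tilt of $\mu$ is the $x$-marginal for some product $\pi$.

We now fix $\pi$. All estimates below are uniform in $\pi$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$, and $A\approx B$ means that $A/B-1$ is negligible. We write $\mathbb E_\pi$ for expectation before reweighting.

### 5.3 Balls and bins

Replace the output law of each block by a staircase from Lemma 15. The flips of different blocks and levels are then independent. We describe them using balls, each of which flips the bin it lands in with probability $1/2$.

- Suppose the address is a constant $c$ and the flip has probability $\varphi$. Multiply $y_c$ by the fixed sign of $1-2\varphi$, with $\mathrm{sign}(0)=1$, and throw a ball into $c$ with probability $1-|1-2\varphi|$. Call this ball *aimed*.
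- Suppose the address is not constant. Then the next word is uniform. Throw a ball with probability $h^{-2}$, into a bin drawn from the law of the address.

Given the positions of the balls, the occupied bins have independent uniform signs, and each empty bin $c$ has a fixed sign $t_c$. If $I_c$ indicates that $c$ is empty, then in this model

$$\mathbb E\prod_c(1+z_cy_c)=\mathbb E\prod_c(1+z_ct_cI_c).\tag{6}$$

Let $p_{bc}$ be the probability that block $b$ throws a ball into $c$, and let $q_c=\mathbb EI_c$. The *load* of $c$ is $\sum_bp_{bc}$. Call $c$ *light* if its load is at most $h$, and *heavy* otherwise.

**Lemma 16.** *Let $z_c\in[-1/2,1/2]$, and let $\pi'$ be $\pi$ with at most two coordinates pinned. With light bins defined by $\pi$,*

$$\mathbb E_{\pi'}\prod_c(1+z_cy_c)\approx\mathbb E_{\pi'}\prod_{c\text{ light}}(1+z_cy_c).$$

*For $\pi'=\pi$, both sides are $\approx\mathbb E\prod_{c\text{ light}}(1+z_ct_cI_c)$.*

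*Proof.* Either product changes by a factor at most $3^{2K}$ when one block's output changes. Replacing the output laws by staircases, one block at a time, therefore causes negligible relative error. Choose new staircases only for the blocks containing pinned coordinates. Every heavy bin then keeps load at least $h-2$.

Use (6), and remove the factors of heavy bins one at a time. To remove $c$, reweight the ball positions by the product of the other remaining factors. Moving one ball changes this product by a factor at most $3$. Given all other balls, a ball therefore lands in $c$ with at least a third of its original probability. So $c$ is empty with probability at most $e^{-(h-2)/3}$. This bounds the relative error of the removal, and its sum over all bins is negligible. □

Define the *light model* by keeping only the factors of light bins in $H_\theta$. By Lemma 16, the law of $(\theta,x_i,x_j)$ in the weighted and light models differs negligibly, for all $i,j$.

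Let $k^*$ be the highest level containing a light bin, and put $k^*=1$ if there is none.

**Lemma 17.** *In the light model, $a_{k^*}^2\mathrm{Var}(\theta)=O(N^{1/K}/N_K)$.*

*Proof.* If $k^*=1$, this follows from $a_1^2\le N^{1/K}/N$. Assume $k^*\ge2$. We show that the density of $\theta$ is close to a strongly log-concave one, and then estimate its curvature.

*Step 1: a partition function.* Restrict to light bins with $q_c>0$, since the other light bins are never empty. For a set $T$ of these bins, put

$$\phi(T)=\frac{\mathbb P[\text{all bins of }T\text{ are empty}]}{\prod_{c\in T}q_c},\qquad Z(\zeta)=\sum_T\phi(T)\prod_{c\in T}\zeta_c .$$

By Lemma 16, the density of $\theta$ is, up to negligible relative error, proportional to $Z$ evaluated at $\zeta_c=\theta a_ct_cq_c$.

Aimed balls cancel from $\phi$. For any other ball $\beta$, let $p_{\beta c}$ be its probability of landing in $c$, and let $p_\beta(T)=\sum_{c\in T}p_{\beta c}\le h^{-2}$. For $c\notin T$, independence of the balls gives $\phi(T\cup\{c\})=\phi(T)R_c(T)$, where

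$$R_c(T)=\prod_\beta\Big(1-\frac{p_{\beta c}}{1-p_{\beta c}}\cdot\frac{p_\beta(T)}{1-p_\beta(T)}\Big).$$

For a function $g$ of $T$, let $\|g\|$ be the sum of the absolute values of its coefficients in the basis $\{\mathbb 1[A\subseteq T]\}_A$. This norm is submultiplicative, and $\|p_\beta\|\le h^{-2}$. Since $c$ is light,

$$\|R_c-1\|\le\exp\Big(\frac{h\cdot h^{-2}}{(1-h^{-2})^2}\Big)-1\le\frac2h.$$

*Step 2: concavity.* Let $\zeta$ be complex with $\|\zeta\|_\infty\le1/10$. Write

$$\langle g\rangle=\sum_Tg(T)\phi(T)\prod_{c\in T}\zeta_c,\qquad\rho(A)=\langle\mathbb 1[A\subseteq T]\rangle,\qquad\rho_*=\max_A|\rho(A)|.$$

Then $|\langle g\rangle|\le\|g\|\rho_*$. Also $\rho_*>0$, because $\langle\mathbb 1[T=\emptyset]\rangle=1$. For $c\in A$,

$$\rho(A)=\zeta_c\,\big\langle\mathbb 1[A\setminus\{c\}\subseteq T]\,\mathbb 1[c\notin T]\,R_c\big\rangle,$$

so $|\rho(A)|\le\frac2{10}(1+2/h)\rho_*<\rho_*$. The maximum is therefore attained at the empty set, which means $|Z|=\rho_*>0$.

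Let $G_c$ be $\partial_cZ/Z$ evaluated at $\zeta_c=0$, viewed as a function of the other variables. It equals $\langle R_c\rangle/Z$ there, so $|G_c-1|\le2/h$. Apply Cauchy's estimate along directions whose entries have modulus one. For $\|\zeta\|_\infty\le1/20$, it gives $\sum_{c'\ne c}|\partial_{c'}G_c|\le40/h$.

Since $Z$ is affine in $\zeta_c$, we have $\partial_c\log Z=G_c/(1+\zeta_cG_c)$. Hence

$$\partial_c^2\log Z=-\frac{G_c^2}{(1+\zeta_cG_c)^2},\qquad\partial_{c'}\partial_c\log Z=\frac{\partial_{c'}G_c}{(1+\zeta_cG_c)^2}\quad(c'\ne c).$$

For real $\zeta$ with $\|\zeta\|_\infty\le1/20$, the diagonal entries are at most $-3/4$, and the off-diagonal absolute row sums are $O(1/h)$. So $\nabla^2\log Z\preceq-I/2$. The Brascamp–Lieb inequality [BL76] says that a density $e^{-V}$ on an interval with $V''\ge\kappa>0$ has variance at most $1/\kappa$. Therefore

$$\mathrm{Var}(\theta)=O\Big(1\Big/\sum_{c\text{ light}}a_c^2q_c^2\Big).\tag{7}$$

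*Step 3: using the locks.* Write $k=k^*$. If a block can throw a ball at level $k-1$, then one of its two words at that level is nonconstant. Both of its level-$k$ words are then uniform, so it adds $h^{-2}/N_k$ to the load of every bin at level $k$.

One of those bins is light, so there are at most $h^3N_k=N_{k-1}/h$ such blocks. The total load at level $k-1$ is thus at most $N_{k-1}/h$. At least half of the bins at that level have load at most $1/2$. These bins are light and have $q_c\ge1/2$, so the sum in (7) is at least $a_{k-1}^2N_{k-1}/8$. Finally, $a_k^2/a_{k-1}^2=N^{1/K}$. □

Once $\theta$ is fixed, the blocks interact only weakly. By the *state* of a block we mean its input bits together with its output words.

**Lemma 18.** *In the light model, suppose that $g$ changes by at most $A$ when the state of one block changes. Then $|\mathrm{Cov}(x_i,g\mid\theta)|\le2A$ for all $i$ and $\theta$.*

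*Proof.* Fix $\theta$, and consider the chain that resamples a uniformly chosen block from its conditional law. Take two configurations that differ only in block $b$. Their signs differ on a set $E$ of at most $2K$ light bins.

For another block $b'$, the two conditional laws have bounded densities relative to its unweighted law. Their ratio depends only on which bins of $E$ it flips, and varies by a factor $1+O(a_K)$. Under the unweighted law, the indicator that $b'$ flips $c$ takes its less likely value with probability $p_{b'c}/2$, up to negligible error. The two conditional laws are therefore at distance $O(a_K)\sum_{c\in E}p_{b'c}$, plus a negligible term.

The bins of $E$ are light, so these distances sum over $b'$ to $O(a_Kh)=o(1)$. Updating $b$ removes the disagreement. By path coupling, the chain contracts the Wasserstein distance for the block Hamming metric by a factor $1-1/(2N)$.

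Now condition on $x_i=1$. The resampling chain of the conditioned law differs from the original chain only when it chooses the block containing $i$. The distance $\Delta$ between the two stationary laws thus satisfies

$$\Delta\le\Big(1-\frac1{2N}\Big)\Delta+\frac1N,$$

so $\Delta\le2$. Conditioning on $x_i=1$ changes the mean of $g$ by at most $2A$, which bounds the covariance. □

### 5.4 Means and transport

*Proof of Theorem 4.* Choose $K\ge2$ with $1/K<\epsilon$.

*The means are stable.* Fix a tilt and work in its light model. Lemma 18, applied to $g=\sum_j\pm x_j$, gives

$$\sum_j|\mathrm{Cov}(x_i,x_j\mid\theta)|\le2s.$$

Let $m_j(\theta)=\mathbb E[x_j\mid\theta]$. Its derivative is the conditional covariance of $x_j$ with

$$\sum_{c\text{ light}}\frac{a_cy_c}{1+\theta a_cy_c}.$$

One block changes this sum by $O(a_{k^*})$, so $m_j$ is $O(a_{k^*})$-Lipschitz by Lemma 18. The law of total covariance and Lemma 17 give

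$$\sum_j|\mathrm{Cov}(x_i,x_j)|\le2s+O\big(n\,a_{k^*}^2\mathrm{Var}(\theta)\big)\le N^{1/K}(\log N)^{O(1)}.$$

Returning to the weighted model adds negligible error. By (1), $D(\mu)\le n^\epsilon$ for large $N$.

*A Lipschitz function reads $\theta$.* Take $\pi$ uniform, use the uniform staircases, and work in the weighted model. Each bin at level $k$ has load $Nh^{-2}/N_k\ge h^2$, so all bins are heavy. By Lemma 16,

$$\mathbb E_\pi\prod_c(1+z_cy_c)\approx1\qquad\text{whenever all }|z_c|\le1/2.\tag{8}$$

In particular, $\theta$ is uniform up to negligible error.

For distinct bins $c,c'$, the left side of (8) is affine in each of $z_c$ and $z_{c'}$. Evaluating it on $\{0,1/2\}^2$ shows that its three nonconstant coefficients are negligible. Given $\theta$, the signs $y_c,y_{c'}$ are therefore negligibly far from independent signs with means $\theta a_c$ and $\theta a_{c'}$.

Let $F$ be the sum of the signs at level $K$, and put $R=a_KN_K=N/h^{4K+2}$. The previous paragraph gives $\mathbb E(F-\theta R)^2\le N_K+o(1)$.

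Define $\hat F(x)$ in the same way as $F$, with the lock replaced by a deterministic map that agrees with it on $G$. One block changes $\hat F$ by at most $4$, so $\hat F/4$ is Lipschitz. Reweighting changes the marginal of each block by a bounded factor. The expected number of blocks outside $G$ is thus $O(N/\ell)=O(R/h)$. Consequently,

$$\mathbb E\big|\hat F/R-\theta\big|=o(1).\tag{9}$$

It follows that $\mathrm{Var}_\mu(\hat F/4)=\Omega(R^2)$. Since $M(\mu)\le n/4$ and $R\ge n/(\log n)^{O(1)}$, we get $\sigma\ge\sqrt n/(\log n)^{O(1)}$. Together with Proposition 7, this proves part 1.

*Adding one coordinate.* For part 2, add a bit $x_0$ that equals $1$ with probability $1/2+\theta/4$, independently of everything else given $\theta$. A tilt of $x_0$ changes the density of $\theta$ by a bounded factor, so Lemma 17 still holds. The law of the other coordinates given $\theta$ is unchanged, and $\mathbb E[x_0\mid\theta]$ is $O(1)$-Lipschitz under every tilt.

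Each old row sum in (1) grows by at most $1$. Since $\mathrm{Var}(\theta)\le1$, the new row sum is

$$O\big(1+n\,a_{k^*}\mathrm{Var}(\theta)\big)=O\Big(1+n\sqrt{a_{k^*}^2\mathrm{Var}(\theta)}\Big)\le n^{1/2+\epsilon}.$$

In the untilted distribution, the means of $\theta$ given $x_0=1$ and given $x_0=0$ differ by $1/3-o(1)$. By (9), the same holds for $\hat F/R$ clipped to $[-1,1]$. This clipped function is $(4/R)$-Lipschitz. Every coupling of the two conditionings therefore satisfies

$$\frac13-o(1)\le\frac1{10}+2\,\mathbb P\big[\|X-Y\|_1>R/40\big].$$

For large $N$, this probability exceeds $1/10$, and $R/40>(n+1)^{1-\epsilon}$. □
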